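\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\title{\textbf{A Note on the Depth Needed for\\ Universal Approximation on the Whole Domain}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu showed that a neural network with one hidden layer on $\R^n$, $n\ge 2$, is either zero or non-integrable, and conjectured that separations of this kind exist between deeper networks. We prove that they exist at every depth and determine exactly where they occur. For every nondecreasing, convex, Lipschitz activation that is not affine, $\lceil\log_2(n+1)\rceil$ hidden layers are universal in $L^1(\R^n)$. For a generic such activation, any network with fewer hidden layers is either zero or non-integrable, whatever its width, weights and skip connections. An arbitrarily small random perturbation of ReLU already has this property. For $C^k$ sigmoids with $k\ge2$ the sharp depth is $1+\lceil\log_k n\rceil$, and for a generic $C^1$ sigmoid no depth suffices without skip connections. The lower bounds come from one lemma, which limits how fast a nonzero network of a given depth can decay at infinity.
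\end{abstract}

\section{Introduction}
We ask how many hidden layers a network of unlimited width needs in order to approximate every integrable function on $\R^n$. We first fix the model and then review what is known.

\subsection{Activations and Networks}
\begin{defn}[Rectifier/sigmoid]
A rectifier is a nondecreasing convex Lipschitz function $\sigma:\R\to\R$ that is not affine. A sigmoid is a nondecreasing bounded Lipschitz function that is not constant. Either is of class $C^k$ if its derivatives of orders $1,\dots,k$ are continuous and bounded.
\end{defn}

ReLU, leaky ReLU and softplus are rectifiers, and $\tanh$ is a sigmoid. We use the norm $|\sigma(0)|+\mathrm{Lip}(\sigma)$, to which we add $\sum_{i=2}^k\|\sigma^{(i)}\|_\infty$ in the $C^k$ classes. Each class is a relatively open subset of a closed cone in a Banach space, hence a Baire space. A property is \emph{generic} in a class if it holds on a dense $G_\delta$ subset.

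\begin{defn}[Network]
A network with $L$ hidden layers on $\R^n$ consists of neurons $y_1,\dots,y_N$, lying in layers $1\le d(1)\le\dots\le d(N)\le L$, and an output $g$, where
\begin{equation}\label{eq:net}
y_j=\sigma(z_j),\qquad z_j=b_j+w_j^\top x+\sum_{i:\,d(i)<d(j)}a_{ji}y_i,\qquad g=b+w^\top x+\sum_{j=1}^N a_jy_j .
\end{equation}
The network is plain if $w_j=0$ whenever $d(j)\ge2$. It is a multilayer perceptron (MLP) if each hidden layer, and the output, reads only the layer just before it.
\end{defn}

Thus a network may have arbitrary skip connections, while an MLP has none. We never bound $N$ or the weights. A class of networks is \emph{universal in $L^p(\R^n)$} if every $f\in L^p(\R^n)$ is an $L^p$ limit of their outputs. Throughout, $1\le p<\infty$.

\subsection{Universal Approximation on the Whole Domain}
On a compact set, one hidden layer is universal for every continuous non-polynomial activation \cite{leshno}. In his study of generalized hinging hyperplanes, Lu showed that this fails completely on $\R^n$ (see also \cite{wangqu,vannuland}).

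\begin{thm}[Corollary 3.1 in \cite{lu}]\label{thm:lu}
Let $n\ge2$ and $f\in L^1(\R^n)$. If $g$ is an MLP with one hidden layer, then $\int|f-g|$ equals either $\infty$ or $\int|f|$.
\end{thm}

Lu closed with two conjectures. The first is that similar separations hold for deeper networks. The second is that the $\lceil\log_2(n+1)\rceil$ hidden ReLU layers which suffice to represent all continuous piecewise linear functions \cite{wangsun,arora} are also necessary. The second conjecture, studied further in \cite{hertrich}, is false \cite{bakaev}: two hidden layers always suffice \cite{brunck}.

The results bearing on the first conjecture also show a collapse at depth two. Two hidden ReLU layers are universal in $L^p(\R^n)$ \cite{wangqu}. For every continuous activation with finite limits at $\pm\infty$, further layers add nothing to uniform approximation on $\R^n$ \cite{vannuland}. The depth separations of \cite{eldan,telgarsky,safran} bound the width of the shallower network. Identifiability theorems \cite{vb1,vb2} need no such bound, but they concern exact representation and give no approximation gap. We know of no earlier example in which networks of unlimited width become universal only at a depth larger than two.

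In the next section we prove the first conjecture for generic rectifiers, and the threshold turns out to be exactly the number in the second. A depth of $\lceil\log_2(n+1)\rceil$ is universal in $L^1(\R^n)$ for \emph{every} rectifier. For a generic rectifier, the conclusion of Theorem \ref{thm:lu} holds at every smaller depth, in all dimensions at once.

\section{Main Result}
The threshold comes from one identity. Let $\sigma$ be a rectifier with right derivative $\sigma'$, and put $\kappa=\sigma'(+\infty)-\sigma'(-\infty)>0$. For $u,v\ge0$ let
\[
B(t;u,v)=\sigma(t+u+v)-\sigma(t+u)-\sigma(t+v)+\sigma(t)=\int_0^u\big(\sigma'(t+s+v)-\sigma'(t+s)\big)\,ds .
\]
Since $\sigma'$ is nondecreasing with total increase $\kappa$, Fubini's theorem gives
\begin{equation}\label{eq:identity}
0\le B(t;u,v)\le\kappa u,\qquad \int_\R B(t;u,v)\,dt=\kappa uv .
\end{equation}
So one layer can combine two integrable functions and take in one new variable.

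\begin{lem}\label{lem:upper}
For every rectifier, MLPs with $L$ hidden layers are universal in $L^p(\R^n)$ whenever $n\le 2^L-1$.
\end{lem}

\begin{proof}
Choose $b$ with $\sigma'(b)>0$ and let $\phi(t)=\sigma(b+t)-\sigma(b-t)$. Then $\sigma'(b)\le\phi'\le2\,\mathrm{Lip}(\sigma)$ almost everywhere. Hence $\phi$ and its iterates $\phi^{\circ l}$ are bi-Lipschitz bijections of $\R$. Put $G_0=1$, and define $G_l$ on $\R^{2^l-1}$ by
\[
G_l(t,x',x'')=B\big(\phi^{\circ(l-1)}(t);\,G_{l-1}(x'),\,G_{l-1}(x'')\big).
\]
This is an MLP with $l$ hidden layers. By \eqref{eq:identity} and a change of the variable $t$, it is bounded and nonnegative, and $\int G_l$ lies between two positive multiples of $(\int G_{l-1})^2$. Thus $0<\int G_L<\infty$. By Fubini's theorem we can freeze $2^L-1-n$ variables and rescale to obtain a bounded MLP $G\ge0$ on $\R^n$ with $\int G=1$.

Let $G^\lambda(x)=\lambda^nG(\lambda x)$, and let $f$ be continuous with compact support. Then $f*G^\lambda\to f$ in $L^p$ as $\lambda\to\infty$. Translation is continuous in $L^p$, so $f*G^\lambda$ is an $L^p$ limit of Riemann sums $\sum_i c_iG^\lambda(\cdot-x_i)$. These are MLPs with $L$ hidden layers, and such $f$ are dense in $L^p$.
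\end{proof}

For the lower bound we show that a nonzero network cannot decay much faster than $|x|^{-(2^L-1)}$ once the activation carries a little independent noise at every scale. We treat sigmoids and smoother activations at the same time. Let $r=2$ for rectifiers and $r=1$ for sigmoids, and fix an integer $k\ge r$. The main theorem needs only $r=k=2$.

Fix a smooth function $\psi$ supported in $(-1,1)$ with $\psi=1$ on $[-\frac12,\frac12]$. Put
\[
\omega(t)=\frac{1}{\sqrt{3+t^2}\,\log^2(3+t^2)},\qquad W_1(t)=\int_{-\infty}^t\omega,\qquad W_2(t)=\int_0^tW_1 .
\]

\begin{defn}[Random activation]
Let $\xi_{q,m}$, for $q\ge1$ and $m\in\mathbb Z$, be independent and uniform on $[-1,1]$. For a large constant $K$, define
\begin{equation}\label{eq:zeta}
\zeta(t)=KW_r(t)+\sum_{q,m}A_{q,m}\,\xi_{q,m}\,\psi(2^qt-m),\qquad A_{q,m}=\frac{\min\{2^{-kq},\,2^{-rq}\omega(2^{-q}m)\}}{q^2}.
\end{equation}
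\end{defn}

For given $q$ and $t$, at most two values of $m$ contribute, and for these $\omega(2^{-q}m)=O(\omega(t))$. Hence the derivatives of the sum over $m$ are $O(q^{-2})$ up to order $k$, and $O(q^{-2}\omega(t))$ up to order $r$. Also $\omega$ is integrable and $\omega=O(W_1)$. So we can fix $K$ such that, for every outcome, $\zeta$ is a $C^k$ sigmoid if $r=1$ and a $C^k$ rectifier if $r=2$. Its norm is bounded by a nonrandom constant.

The weights of a network may be chosen after seeing $\zeta$, so we must control all weights at once. For this we sort networks into compact sets that do not depend on the activation.

A \emph{form} is an expression $b+w^\top x+\sum_j a_jy_j$, identified with its list of coefficients $b,w,a_1,\dots,a_N$. The \emph{type} of a nonzero form is the position of the last nonzero entry in this list, with $w$ counted as one entry. A form is \emph{constant} if $w$ and all $a_j$ vanish. A nonconstant form has \emph{level} $0$ if its type is $w$, and level $d(j)$ if its type is $a_j$.

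\begin{defn}[Reduced network/family]
A network is reduced if the forms $z_1,\dots,z_N$ are nonconstant and pairwise distinct. A family is a compact set $\Theta$ of parameter vectors of reduced networks with the same $n$, $N$ and $d$, such that the output form $g$ is nonconstant and each of the forms $g$, $z_j$, $z_j-z_i$ $(i<j)$ has a fixed type on $\Theta$. The level of $\Theta$ is the level of $g$.
\end{defn}

Every network can be reduced without changing its output function. We absorb a neuron with a constant form into the biases, replace the later of two neurons with equal forms by the earlier one, and repeat. This adds no layers and preserves plainness.

Countably many families contain all reduced networks with a nonconstant output form. To see this, fix $n,N,d$, the types and an integer $M$. Require that the parameter vector have norm at most $M$, and that each entry determining one of the types have norm at least $1/M$. The resulting set is compact. In the same way, the plain networks among them are covered by countably many plain families.

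Let $\mu_R$ be the uniform probability measure on $[-R,R]^n$, and let
\[
Q_R(h,\delta)=\sup_{v\in\R}\ \mu_R\{x:|h(x)-v|\le\delta\}.
\]
Define exponents by
\begin{equation}\label{eq:gamma}
\gamma_0=0,\qquad \gamma_l=\max\{k\gamma_{l-1},\ r\gamma_{l-1}+1\}.
\end{equation}
Thus $\gamma_l=2^l-1$ if $r=k=2$, $\gamma_l=k^{l-1}$ for $l\ge1$ if $k>r$, and $\gamma_l=l$ if $r=k=1$. Our key lemma says that on a cube of size $R$, an output of level $l$ cannot concentrate at scales much below $R^{-\gamma_l}$.

\begin{lem}\label{lem:key}
Let $\sigma=\sigma_0+\varepsilon\zeta$, where $\sigma_0$ is a fixed Lipschitz function and $\varepsilon>0$. Let $\Theta$ be a family of level $l$ and let $\gamma>\gamma_l$. Then almost surely
\begin{equation}\label{eq:key}
\sup_{\theta\in\Theta}Q_R(g_\theta,R^{-\gamma})\to0\qquad\text{as $R\to\infty$ through powers of $2$.}
\end{equation}
In the special case where $r=k=1$, $\sigma_0$ is bounded and $\Theta$ is plain, the same holds with $\min\{l,1\}$ in place of $\gamma_l$.
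\end{lem}

\begin{proof}
In the special case, read $\min\{l,1\}$ for $\gamma_l$ throughout. The constants $c,C>0$ below are nonrandom and do not depend on $R$ or $\theta$. We use induction on $l$. If $l=0$, then $g=b+w^\top x$ with $\|w\|_\infty\ge c$, so $Q_R(g,R^{-\gamma})\le CR^{-\gamma-1}$.

Let $l\ge1$ and let $g$ have type $a_j$. Then $d(j)=l$, we have $|a_j|\ge c$ on $\Theta$, and the neurons after $y_j$ play no role. Write
\[
\gamma=\gamma_l+(k+2)\eta,\qquad \alpha=\gamma_{l-1}+\eta,\qquad \delta=R^{-\gamma},
\]
where $\eta>0$. Let $q$ be the least integer for which $\rho=2^{-q}$ satisfies $2\rho\le R^{-\alpha}$. Then $1\le q\le C\log R$ and $\rho\ge R^{-\alpha}/4$.

\emph{Step 1: the noise at scale $\rho$ is much larger than $\delta$.} Since $\sigma$ is Lipschitz, $|z_j|\le CR$ on $[-R,R]^n$. If $\rho m$ is within distance $1$ of a value of $z_j$ on this cube, then
\[
A_{q,m}\ge c\,(\log R)^{-4}\min\{R^{-k\alpha},R^{-r\alpha-1}\}.
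\]
In the special case with $l\ge2$ we even have $|z_j|\le C$, so the second term of the minimum can be omitted. In either case, for large $R$,
\begin{equation}\label{eq:amp}
A_{q,m}\ge R^{-\gamma_l-(k+1)\eta}=R^{\eta}\delta .
\end{equation}

\emph{Step 2: most samples are separated.} Let $T$ be an integer, to be chosen independently of $R$. Call a tuple $(x_1,\dots,x_T)$ of points of the cube \emph{separated} if
\[
|z_j(x_s)-z_i(x_{s'})|>2\rho\qquad\text{whenever } i\le j \text{ and } (i,s')\ne(j,s).
\]
This notion depends on $\theta$ and on $\sigma$. Draw the points independently from $\mu_R$. A condition with $s\ne s'$ fails with probability at most $Q_R(z_j,R^{-\alpha})$, as we see by fixing $x_{s'}$. A condition with $s=s'$ involves the form $z_j-z_i$. If this form is constant, it is bounded away from zero on $\Theta$, and the condition holds for large $R$. Otherwise the condition fails with probability at most $Q_R(z_j-z_i,R^{-\alpha})$.

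Taking $z_j$, or a nonconstant $z_j-z_i$, as the output turns $\Theta$ into a family of level at most $l-1$. Since $\alpha>\gamma_{l-1}$, the induction hypothesis gives
\begin{equation}\label{eq:sep}
Y_R:=\sup_{\theta\in\Theta}\mu_R^{\otimes T}\{\text{tuples that are not separated}\}\to0\quad\text{almost surely.}
\end{equation}

\emph{Step 3: a separated sample sees independent noise.} Fix $\theta$, a number $v$ and points $x_1,\dots,x_T$ of the cube. We claim that for large $R$,
\begin{equation}\label{eq:ball}
\Pr_\xi\big[\text{the tuple is separated and }|g(x_s)-v|\le2\delta\text{ for all }s\big]\le(CR^{-\eta})^T .
\end{equation}
For $\mathbf m=(m_1,\dots,m_T)\in\mathbb Z^T$ put $I_s=(\rho(m_s-1),\rho(m_s+1))$. Let $E_{\mathbf m}$ be the event that, for every $s$,
\begin{itemize}
\item $z_j(x_s)/\rho\in[m_s-\frac12,m_s+\frac12)$, and
\item $I_s$ contains no $z_i(x_{s'})$ with $i\le j$ and $(i,s')\ne(j,s)$.
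\end{itemize}
These events are disjoint, and one of them occurs whenever the tuple is separated. If $E_{\mathbf m}$ is nonempty, then the $m_s$ are distinct and satisfy \eqref{eq:amp}.

Take an outcome in $E_{\mathbf m}$ and change $\xi_{q,m_1},\dots,\xi_{q,m_T}$ arbitrarily. This changes $\sigma$ only on $\bigcup_sI_s$, which contains no $z_i(x_s)$ with $i<j$. By induction on $i$, the values $y_i(x_s)$ for $i<j$ and $z_i(x_s)$ for $i\le j$ all stay the same. So the new outcome is again in $E_{\mathbf m}$. In other words, $E_{\mathbf m}$ is determined by the remaining coefficients.

Condition on values of the remaining coefficients for which $E_{\mathbf m}$ occurs. At $z_j(x_s)$, the bump with index $(q,m_s)$ equals $1$ and the other $T-1$ selected bumps vanish. Therefore
\[
g(x_s)=v_s+\varepsilon a_jA_{q,m_s}\,\xi_{q,m_s},
\]
where the numbers $v_s$ are fixed by the conditioning. The events $|g(x_s)-v|\le2\delta$ are now independent, and by \eqref{eq:amp} each has probability at most $CR^{-\eta}$. Since $\sum_{\mathbf m}\Pr[E_{\mathbf m}]\le1$, this proves \eqref{eq:ball}.

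\emph{Step 4: all weights at once.} For $x$ in the cube, $g_\theta(x)$ is bounded by $CR$ and is $CR$-Lipschitz in $\theta\in\Theta$. Take a $\delta/(2CR)$-net in $\Theta$ and a $\delta/2$-net in $[-CR-1,CR+1]$, and let $\mathcal N_R$ be their product. We can choose this set nonrandom and of size at most $R^D$, where $D$ does not depend on $R$ or $T$. Within the cube, every set $\{|g_\theta-v|\le\delta\}$ is contained in $\{|g_{\theta'}-v'|\le2\delta\}$ for some $(\theta',v')\in\mathcal N_R$.

Now choose $T$ with $\eta T\ge D+1$, and put
\[
X_R=\sum_{(\theta',v')\in\mathcal N_R}\mu_R^{\otimes T}\big\{\text{tuples separated for $\theta'$ with }|g_{\theta'}(x_s)-v'|\le2\delta\text{ for all }s\big\}.
\]
By \eqref{eq:ball} and Fubini's theorem, $\mathbb E X_R\le C^T/R$ for large $R$. This is summable over powers of $2$, so $X_R\to0$ almost surely. Finally,
\[
\sup_{\theta\in\Theta}Q_R(g_\theta,\delta)^T\le\max_{(\theta',v')\in\mathcal N_R}\mu_R\{|g_{\theta'}-v'|\le2\delta\}^T\le X_R+Y_R,
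\]
and \eqref{eq:sep} completes the induction.
\end{proof}

\begin{cor}\label{cor:generic}
Let $\mathcal A$ be the class of all rectifiers (with $r=k=2$), of $C^k$ rectifiers ($r=2$, $k\ge2$), or of $C^k$ sigmoids ($r=1$, $k\ge1$). For a generic $\sigma\in\mathcal A$ the following holds simultaneously for all $n,L,p$ with $n>p\gamma_L$: every network $g$ with $L$ hidden layers satisfies
\begin{equation}\label{eq:dichotomy}
g\equiv0\qquad\text{or}\qquad\int_{\R^n}|g|^p=\infty .
\end{equation}
For a generic $C^1$ sigmoid, \eqref{eq:dichotomy} also holds for plain networks of any depth when $n>p$. The same statements hold almost surely for $\sigma=\sigma_0+\varepsilon\zeta$, for any fixed $\sigma_0\in\mathcal A$ and $\varepsilon>0$.
\end{cor}

\begin{proof}
Take a family $\Theta$ of level $l$ from our countable list, a rational $\gamma>\gamma_l$ and an integer $M\ge1$. Let $U(\Theta,\gamma,M)$ be the set of $\sigma\in\mathcal A$ for which there is an $R\ge M$ such that
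\[
\mu_R\{|g_\theta|>R^{-\gamma}\}>\tfrac12\qquad\text{for all }\theta\in\Theta .
\]
For each $x$, the value $g_\theta(x)$ is jointly continuous in $(\sigma,\theta)$. By Fatou's lemma the measure on the left is lower semicontinuous in $(\sigma,\theta)$. As $\Theta$ is compact, $U(\Theta,\gamma,M)$ is open.

Let $U$ be the intersection of these countably many sets. The function $\sigma_0+\varepsilon\zeta$ lies in $\mathcal A$, and by Lemma \ref{lem:key} it lies in $U$ almost surely. Its distance from $\sigma_0$ is $O(\varepsilon)$, so $U$ is a dense $G_\delta$.

Let $\sigma\in U$ and let $g\not\equiv0$ have $L$ hidden layers. After reduction, either $g$ is a nonzero constant, which is not in $L^p$, or it belongs to a listed family of level at most $L$. Choose a rational $\gamma$ with $\gamma_L<\gamma<n/p$. Then
\[
\int_{\R^n}|g|^p\ge\tfrac12(2R)^nR^{-p\gamma}
\]
for arbitrarily large $R$, so the integral is infinite. For the statement about plain networks, repeat the argument with the plain families and the special case of Lemma \ref{lem:key}.
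\end{proof}

The two bounds now meet.

\begin{thm}\label{thm:main}
For every rectifier and every $n\ge1$, MLPs with $\lceil\log_2(n+1)\rceil$ hidden layers are universal in $L^1(\R^n)$. For a generic rectifier, simultaneously for all $n$, every network on $\R^n$ with fewer hidden layers is either zero or non-integrable. The latter also holds almost surely for $\mathrm{ReLU}+\varepsilon\zeta$, where $r=k=2$ and $\varepsilon>0$ is arbitrary.
\end{thm}

\begin{proof}
We have $L\ge\lceil\log_2(n+1)\rceil$ if and only if $n\le2^L-1$. Apply Lemma \ref{lem:upper}, and Corollary \ref{cor:generic} with $p=1$ and $\gamma_L=2^L-1$.
\end{proof}

\section{Implications for Depth, Smoothness and Skip Connections}
Theorem \ref{thm:main} extends Theorem \ref{thm:lu} to every pair of consecutive depths, with a single activation.

\begin{cor}\label{cor:sep}
For a generic rectifier, the following holds for every $L\ge1$, every $n$ with $2^L\le n<2^{L+1}$ and every $f\in L^1(\R^n)$. MLPs with $L+1$ hidden layers approximate $f$ arbitrarily well in $L^1$. For every network $g$ with $L$ hidden layers, $\int|f-g|$ equals either $\infty$ or $\int|f|$.
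\end{cor}

\begin{proof}
Here $\lceil\log_2(n+1)\rceil=L+1$. If $\int|f-g|$ is finite, then $g$ is integrable, so $g\equiv0$ by Theorem \ref{thm:main}.
\end{proof}

Smoother activations need fewer layers, and the exact trade-off can be found in every $L^p$.

\begin{thm}\label{thm:smooth}
Let $\mathcal A$ be the class of $C^k$ sigmoids with $k\ge2$, or of $C^k$ rectifiers with $k\ge3$. Let $L\ge2$.

1) If $n\le pk^{L-1}$, then for every $\sigma\in\mathcal A$, MLPs with $L$ hidden layers are universal in $L^p(\R^n)$.

2) If $n>pk^{L-1}$, then for a generic $\sigma\in\mathcal A$, the only network with $L$ hidden layers that lies in $L^p(\R^n)$ is zero.

In particular, for $n\ge2$ the least depth that is universal in $L^1(\R^n)$ for all $\sigma\in\mathcal A$ is $1+\lceil\log_kn\rceil$.
\end{thm}

\begin{proof}
Part 2) is Corollary \ref{cor:generic} with $k>r$. In part 1) we may assume that $\sigma$ is a sigmoid. Indeed, if $\sigma$ is a $C^k$ rectifier, then $\sigma(t+1)-\sigma(t)$ is a $C^k$ sigmoid computed by two neurons. We may also assume $\sigma(+\infty)-\sigma(-\infty)=1$.

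Let $m\ge k$. Since $\sigma$ is continuous and not a polynomial, there are $b$ and $h$ for which its $m$-th difference at $b$ with step $h$ is a nonzero number $\Delta$. Following \cite{lin}, define a gate with one hidden layer by
\[
P_m(u_1,\dots,u_m)=\frac1\Delta\sum_{S\subseteq\{1,\dots,m\}}(-1)^{m-|S|}\,\sigma\Big(b+h\sum_{i\in S}u_i\Big).
\]
Then $P_m(1,\dots,1)=1$. The differences in any $k$ of the variables can be written as a $k$-fold integral of $\sigma^{(k)}$. So $|P_m(u)|$ is at most a constant times the product of the $k$ smallest $|u_i|$, which gives
\begin{equation}\label{eq:gate}
|P_m(u)|\le C\prod_{i=1}^m|u_i|^{k/m}.
\end{equation}

It suffices to approximate the indicator of a box $J=\prod_i(s_i,t_i)$. In the first layer compute
\[
u_i=\sigma(\lambda(x_i-s_i))-\sigma(\lambda(x_i-t_i)).
\]
Then $0\le u_i\le1$ and $\int_\R u_i\,dx_i=t_i-s_i$, and $u_i\to1$ on $(s_i,t_i)$ as $\lambda\to\infty$. In the second layer apply $P_{nk}$ to $k$ copies of each $u_i$. In each of the remaining $L-2$ layers apply $z\mapsto P_k(z,\dots,z)$. By \eqref{eq:gate}, the output $g_\lambda$ satisfies
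\[
|g_\lambda|^p\le C\prod_iu_i^{\,pk^{L-1}/n}\le C\prod_iu_i ,
\]
with $C$ independent of $\lambda$. On $J$ we have $g_\lambda\to1$ boundedly. Outside $J$, the integral of $\prod_iu_i$ equals $|J|-\int_J\prod_iu_i$, which tends to $0$. Hence $g_\lambda\to\mathbf 1_J$ in $L^p$.
\end{proof}

Taking $k\ge n$ shows that two hidden layers suffice for smooth activations such as $\tanh$ and softplus. At the other extreme, universality can depend on whether the deeper layers see the input.

\begin{thm}\label{thm:rough}
Let $n\ge2$. For every sigmoid, networks with $n$ hidden layers and skip connections are universal in $L^1(\R^n)$. For a generic $C^1$ sigmoid, every network with fewer than $n$ hidden layers, and every MLP of any depth, is either zero or non-integrable.
\end{thm}

\begin{proof}
Put $G_0=1$ and $G_l=\sigma(x_l+G_{l-1})-\sigma(x_l)$. This is a bounded nonnegative network with $l$ hidden layers in the variables $x_1,\dots,x_l$, and
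\[
\int_\R G_l\,dx_l=\big(\sigma(+\infty)-\sigma(-\infty)\big)\,G_{l-1}.
\]
So $0<\int G_n<\infty$, and universality follows as at the end of the proof of Lemma \ref{lem:upper}. The second statement is Corollary \ref{cor:generic} with $r=k=p=1$.
\end{proof}

\section{Conclusion}
We have determined the depth that guarantees universal approximation in $L^1(\R^n)$, $n\ge2$, for several classes of activations. Each entry below is also necessary for a generic member of the class.

\begin{center}
\begin{tabular}{lcc}
\hline
Activations & MLPs & With skip connections\\
\hline
All rectifiers, or $C^2$ rectifiers & $\lceil\log_2(n+1)\rceil$ & $\lceil\log_2(n+1)\rceil$\\
$C^k$ rectifiers, $k\ge3$ & $1+\lceil\log_kn\rceil$ & $1+\lceil\log_kn\rceil$\\
$C^1$ sigmoids & no depth suffices & $n$\\
$C^k$ sigmoids, $k\ge2$ & $1+\lceil\log_kn\rceil$ & $1+\lceil\log_kn\rceil$\\
\hline
\end{tabular}
\end{center}

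Lu asked for a property of deep networks that could take the place of periodicity. For generic activations, the limit on the rate of decay in Lemma \ref{lem:key} is such a property.

The lower bounds have two limitations. They concern the whole domain and say nothing about a fixed compact set. They also do not apply to ReLU, softplus or $\tanh$ themselves, for which two hidden layers suffice. They do show that this collapse is unstable, and that no universal approximation theorem for any class in the table can use a depth independent of the dimension. It remains open to give a deterministic closed-form activation attaining Theorem \ref{thm:main}. For all rectifiers and $p>1$, our bounds determine the depth only up to an additive $\lceil\log_2p\rceil$.

\section*{Acknowledgements}
The question, and the form of the dichotomy \eqref{eq:dichotomy}, are due to Lu \cite{lu}, who credits Fedor Petrov for the proof of his key lemma. Finite-difference product gates and trees of such gates appear in \cite{lin,rolnick}. Perturbing an activation to exclude identities between deep networks appears in \cite{vb1}, with a different method and without decay estimates. The use of a random perturbation follows the idea of prevalence \cite{hunt}. Combining a small-ball estimate with a net is a standard device in random matrix theory.

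\end{document}
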